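\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\var}{Var}
\def\bbe{\mathbb E}
\def\bbr{\mathbb R}
\def\id{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}[lem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Iterated Jackknives And Taylor's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the two-sided variance inequalities of Bousquet and
Houdr\'e, in their refined form, for any square integrable function of $n$
independent random variables. The expectations of the two families of iterated
jackknives are the derivatives, at $0$ and at $1$, of one polynomial with
non-negative coefficients. All the inequalities, and the exact expansion of the
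variance, then follow from one application of Taylor's formula.
\end{abstract}

\section{Introduction}

A standard way to bound the variance of a function $S$ of $n$ independent random
variables is to add up the variances produced by each variable when the others
are held fixed. If $J_1$ denotes this sum, the inequality of Efron and Stein
\cite{ES} and Steele \cite{St} reads $\var S\le\bbe J_1$; see \cite{BLM} for its
many uses. We are concerned with the higher order corrections to this bound.

Such corrections were found by Houdr\'e \cite{H} for symmetric functions of iid
variables, in analogy with the Gaussian inequalities of \cite{HK}. Bousquet and
Houdr\'e \cite{BH} treated the general case. They defined iterated jackknives
$J_1,\dots,J_n$ and showed that
\begin{equation}\label{intro}
\var S=\bbe J_1-\frac1{2!}\bbe J_2+\frac1{3!}\bbe J_3-\cdots,
\end{equation}
the partial sums lying alternately above and below $\var S$ (their Theorem~2.1).
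They also bounded the error of each partial sum from below, by means of a second
family $K_1,\dots,K_n$ (their Theorem~2.3).

We know of three earlier routes to these results. The proof in \cite{BH}
introduces remainder sums adapted to an ordering of the variables, derives a
recursion for them by telescoping inside a multiple sum, and estimates them
using the convexity of the iterated variances. Deslandes and Houdr\'e
\cite[Section~1]{DH} average over all orderings, prove that the resulting
sequence is completely monotone, express the jackknives through its finite
differences, and obtain the remainders by a further induction. Finally, one can
start from the Hoeffding decomposition, count the contribution of each of its
terms to each jackknife, as in \cite[Lemma~3.1]{BH}, and then evaluate truncated
alternating sums of binomial coefficients.

This note shows that \eqref{intro} is a Taylor expansion, so that no remainder
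has to be constructed or computed. We expand one product of $n$ factors in two
ways, which produces the $\bbe K_k$ and the $\bbe J_k$, and Lagrange's form of
the remainder does the rest. The proof needs no telescoping, convexity,
Hoeffding decomposition or binomial identity.

The ingredients are classical. The polynomial we use is the noise stability of
$S$, whose first derivatives at $0$ and $1$ are familiar in Boolean analysis
\cite[Chapters~2 and~8]{OD}. It also appears in \cite[Section~2.1]{DH}, where
its first derivative is integrated to represent the variance. Expanding a
variance along a semigroup or an interpolation is an established method for
Gaussian and infinitely divisible laws \cite{L,HPS}. Identity \eqref{norm} below
is a version of \cite[(2.6)]{BH} and \cite[Lemma~1.3]{DH}, and is proved here in
one line. Our contribution is only the short derivation obtained by combining
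these ideas.

\section{Jackknife Bounds Via Taylor's Formula}

Let $X_1,\dots,X_n$ be independent, and let $L^2$ be the space of real square
integrable functions of $(X_1,\dots,X_n)$, with $\langle T,U\rangle=\bbe\,TU$
and norm $\|\cdot\|$. Fix $S\in L^2$. For $A\subset\{1,\dots,n\}$, let
$\bbe^{(A)}$ integrate out the variables $X_i$, $i\in A$; in other words,
$\bbe^{(A)}T=\bbe(T\mid X_j,\ j\notin A)$. Write $\bbe^{(i)}$ when $A=\{i\}$.

Following \cite{BH}, define the iterated variances of $T\in L^2$ by
\begin{align}
\var^{(i)}T&:=\bbe^{(i)}(T-\bbe^{(i)}T)^2,\label{def1}\\
\var^{(i_1,\dots,i_k)}T&:=\bbe^{(i_1)}\var^{(i_2,\dots,i_k)}T
-\var^{(i_2,\dots,i_k)}\bbe^{(i_1)}T,\label{def2}
\end{align}
and write $\var^{(A)}$ for $\var^{(i_1,\dots,i_k)}$ when $A=\{i_1<\dots<i_k\}$.
The two families of jackknives are, for $k\ge1$,
\[
J_k:=k!\sum_{|A|=k}\var^{(A)}S,\qquad
K_k:=k!\sum_{|A|=k}\var^{(A)}\bbe^{(A^c)}S.
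\]
Both are zero for $k>n$, the sums being empty. The next statement comprises
Theorems~2.1 and~2.3 of \cite{BH}.

\begin{thm}[Bousquet--Houdr\'e]\label{main}
For $1\le p\le n/2$,
\begin{equation}\label{ineq}
\sum_{k=1}^{2p}\frac{(-1)^{k+1}}{k!}\bbe J_k+\frac{\bbe K_{2p+1}}{(2p+1)!}
\le\var S\le
\sum_{k=1}^{2p-1}\frac{(-1)^{k+1}}{k!}\bbe J_k-\frac{\bbe K_{2p}}{(2p)!}.
\end{equation}
Moreover, $0\le\bbe K_k\le\bbe J_k$ for all $k\ge1$, so that \eqref{ineq}
also holds with the two $K$-terms deleted, and
\begin{equation}\label{exact}
\var S=\sum_{k=1}^n\frac{(-1)^{k+1}}{k!}\bbe J_k.
\end{equation}
\end{thm}

\begin{proof}
The conditional expectations $\bbe^{(i)}$ are orthogonal projections of $L^2$.
By Fubini's theorem they commute, and $\bbe^{(A)}=\prod_{i\in A}\bbe^{(i)}$. Put
$D_i:=\id-\bbe^{(i)}$ and $D_A:=\prod_{i\in A}D_i$. Any product $P$ of the
operators $\bbe^{(i)}$ and $D_j$ is again an orthogonal projection, so
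$\langle S,PS\rangle=\|PS\|^2$.

For $T\in L^2$ and $A\ne\emptyset$, the variable $\var^{(A)}T$ is integrable and
\begin{equation}\label{norm}
\bbe\var^{(A)}T=\|D_AT\|^2.
\end{equation}
For $|A|=1$, take expectations in \eqref{def1}. Otherwise let $i=\min A$ and
$B=A\setminus\{i\}$. Then \eqref{def2}, induction and Pythagoras' theorem give
\[
\bbe\var^{(A)}T=\|D_BT\|^2-\|\bbe^{(i)}D_BT\|^2=\|D_iD_BT\|^2.
\]

Now consider the polynomial
\[
G(x):=\Big\langle S,\prod_{i=1}^n\big(\bbe^{(i)}+xD_i\big)S\Big\rangle
=\Big\langle S,\prod_{i=1}^n\big(\id+(x-1)D_i\big)S\Big\rangle.
\]
Multiplying out each of the two products and using \eqref{norm}, we get
\begin{align}
G(x)&=\sum_Ax^{|A|}\,\|D_A\bbe^{(A^c)}S\|^2
=(\bbe S)^2+\sum_{k=1}^n\frac{\bbe K_k}{k!}\,x^k,\label{at0}\\
G(x)&=\sum_A(x-1)^{|A|}\,\|D_AS\|^2
=\bbe S^2+\sum_{k=1}^n\frac{\bbe J_k}{k!}\,(x-1)^k.\label{at1}
\end{align}
Thus $\var S=G(1)-G(0)$. For each $m\ge1$, Taylor's formula for $G(0)$ about the
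point $1$ provides a $\xi\in(0,1)$ such that
\begin{equation}\label{taylor}
\var S=\sum_{k=1}^{m-1}\frac{(-1)^{k+1}}{k!}\bbe J_k
+\frac{(-1)^{m+1}}{m!}\,G^{(m)}(\xi).
\end{equation}
By the first equality in \eqref{at0}, $G$ has non-negative coefficients. Hence
\begin{equation}\label{mono}
0\le\bbe K_m=G^{(m)}(0)\le G^{(m)}(\xi)\le G^{(m)}(1)=\bbe J_m.
\end{equation}
Taking $m=2p+1$ and $m=2p$ gives \eqref{ineq}, and taking $m=n+1$ gives
\eqref{exact}.
\end{proof}

\begin{rmk}
(i) For $0\le x\le1$, we have $G(x)=\bbe\,S(X)S(X^x)$, where $X^x$ is obtained
from $X=(X_1,\dots,X_n)$ by independently keeping each coordinate with
probability $x$ and resampling it otherwise. Indeed,
$\bbe^{(i)}+xD_i=x\,\id+(1-x)\bbe^{(i)}$. This is the noise stability mentioned
in the introduction.

(ii) The integral form of the remainder shows that, in \eqref{taylor},
\[
G^{(m)}(\xi)=m\int_0^1x^{m-1}G^{(m)}(x)\,dx.
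\]
Since $G^{(m)}$ has non-negative coefficients, on $[0,1]$ it lies below its
chord $(1-x)\bbe K_m+x\,\bbe J_m$. Therefore
$G^{(m)}(\xi)\le(\bbe K_m+m\,\bbe J_m)/(m+1)$, which sharpens the upper bound
in \eqref{mono}. This can also be deduced from the exact remainder formula
\cite[(1.16)]{DH}.
\end{rmk}

\section{Connection With The Hoeffding Terms}

The proof of Theorem~\ref{main} is complete, and does not rely on this section.
We now show that $G$ also yields the relations between jackknives and Hoeffding
terms found in \cite[Section~3]{BH}.

Multiplying out $\id=\prod_i(\bbe^{(i)}+D_i)$ gives
\[
S=\sum_Ah_A,\qquad h_A:=D_A\bbe^{(A^c)}S.
\]
Here $h_A$ depends only on the $X_i$ with $i\in A$, and $\bbe^{(i)}h_A=0$ for
each such $i$. This is the usual construction of the Hoeffding decomposition
\cite{Hoe,ES}. The $h_A$ are orthogonal: if $i\in A\setminus B$, then $h_A$ lies
in the kernel of $\bbe^{(i)}$ and $h_B$ in its range. Let
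$f_k:=\sum_{|A|=k}h_A$ be the term of degree $k$, which is centered for
$k\ge1$. Lemma~3.1 of \cite{BH} then amounts to comparing our two expansions.

\begin{lem}\label{hoeff}
For $1\le k\le n$,
\[
\frac{\bbe K_k}{k!}=\var f_k,\qquad
\frac{\bbe J_k}{k!}=\sum_{j=k}^n\binom jk\var f_j.
\]
\end{lem}

\begin{proof}
The coefficient of $x^k$ in \eqref{at0} is $\sum_{|A|=k}\|h_A\|^2=\var f_k$.
For the second identity, differentiate \eqref{at0} $k$ times at $x=1$ and use
\eqref{at1}.
\end{proof}

Exchanging the roles of the two endpoints gives the companion bounds of
\cite[Proposition~1.5]{DH}. They include the inequality of Bobkov, G\"otze and
Sambale \cite[Theorem~1.8]{BGS} that appears as Corollary~3.2 in \cite{BH}.

\begin{cor}
For $1\le m\le n$,
\[
\frac{\bbe K_m}{m!}\le\var S-\sum_{k=1}^{m-1}\var f_k\le\frac{\bbe J_m}{m!}.
\]
In particular, $\var S\le\bbe J_m/m!$ whenever $f_1=\dots=f_{m-1}=0$.
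\end{cor}

\begin{proof}
By Lemma~\ref{hoeff} and Taylor's formula for $G(1)$ about the point $0$, the
middle expression equals $G^{(m)}(\eta)/m!$ for some $\eta\in(0,1)$. The bounds
\eqref{mono} hold with $\eta$ in place of $\xi$.
\end{proof}

\end{document}
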